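# The Shrinkage-Delinkage Trade-off: A Proof from One Triangular Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

When a correlated Gaussian $p$ is approximated in variational inference by a factorized Gaussian $q$, both the componentwise variances and the entropy come out too small. Margossian and Saul proved this, and they wrote the entropy gap as the difference of two nonnegative terms, called shrinkage and delinkage. Existing proofs treat the variances, the delinkage, and the entropy gap separately. We obtain all three, with their strict forms, from one observation: each squared diagonal entry of the Cholesky factor of the target covariance lies between the corresponding variances of $q$ and $p$. The only estimate needed is that a sum of squares is at least as large as one of its terms. The proof uses no eigenvalues, no conditional distributions, and none of the inequalities of Jensen, Hadamard, or Cauchy–Schwarz.

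## 1 Introduction

Variational inference (VI) replaces a target distribution $p$ by the member $q$ of a tractable family for which the Kullback–Leibler divergence $\mathrm{KL}(q\|p)$ is smallest. In factorized Gaussian VI (FG-VI), the family consists of the Gaussians with diagonal covariance. Such an approximation discards all correlations, and one would like to know what this does to its estimates of uncertainty.

Margossian and Saul (2023) answered this question for Gaussian targets. Their main result consists of the inequalities

$$
\mathrm{Var}_q(z_i)\le \mathrm{Var}_p(z_i),\qquad \mathcal H(q)\le\mathcal H(p), \tag{1}
$$

where $\mathcal H$ is the entropy, together with the *shrinkage-delinkage trade-off*. The trade-off expresses $\mathcal H(p)-\mathcal H(q)$ as the entropy lost by shrinking the variances minus the entropy gained by removing the correlations, and it asserts that both amounts are nonnegative. If $p$ is correlated, then the entropy inequality and at least one of the variance inequalities are strict.

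Our aim is to prove this whole result with a single argument. Let $\boldsymbol\Sigma$ and $\boldsymbol\Psi$ be the covariances of $p$ and $q$, and write $\boldsymbol\Sigma=\mathbf L\mathbf L^\top$ with $\mathbf L$ lower triangular. We show that

$$
\Psi_{ii}\ \le\ L_{ii}^2\ \le\ \Sigma_{ii}. \tag{2}
$$

The two ends of this chain give the variance inequality. Multiplied over $i$, its left half gives the entropy inequality, and its right half gives the sign of the delinkage term.

Several proofs precede this one. The original proof bounds the variances by a Rayleigh quotient, the delinkage by Jensen's inequality for eigenvalues, and the entropy gap by the nonnegativity of the KL divergence. The closest later treatment is by Margossian, Pillaud-Vivien and Saul (2025), who cite Hadamard's determinant inequality twice and handle the variances by the law of total variance. Odgers et al. (2026) derive the variance inequality by comparing arithmetic and harmonic means of eigenvalues. Earlier analyses of the Gaussian solution and its underdispersion include Turner and Sahani (2011) and Wang and Blei (2019).

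Our ingredients are classical. The right half of (2) is the textbook Cholesky proof of Hadamard's inequality (see, e.g., Lu, 2021). Read probabilistically, (2) is an instance of the fact that conditioning reduces variance, the idea behind the entropy proofs of determinant inequalities by Cover and Thomas (1988). What we add is the use of a single factor for both $\boldsymbol\Sigma$ and $\boldsymbol\Sigma^{-1}$ to merge the three arguments above into one.

## 2 Preliminaries

Let $p=\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$ and $q=\mathcal N(\boldsymbol\nu,\boldsymbol\Psi)$ on $\mathbb R^n$, with both covariances positive definite and $\boldsymbol\Psi$ diagonal. We write $|\cdot|$ for the determinant. The standard Gaussian formulas for the entropy and the KL divergence give

$$
\mathcal H(p)-\mathcal H(q)=\tfrac12\log\frac{|\boldsymbol\Sigma|}{|\boldsymbol\Psi|}, \tag{3}
$$

$$
2\,\mathrm{KL}(q\|p)=(\boldsymbol\nu-\boldsymbol\mu)^\top\boldsymbol\Sigma^{-1}(\boldsymbol\nu-\boldsymbol\mu)+\sum_i\Big[(\boldsymbol\Sigma^{-1})_{ii}\Psi_{ii}-1-\log\Psi_{ii}\Big]+\log|\boldsymbol\Sigma|. \tag{4}
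$$

We first recall the well-known solution of FG-VI.

**Proposition 2.1.** *The unique minimizer of (4) is $\boldsymbol\nu=\boldsymbol\mu$ and $\Psi_{ii}=1/(\boldsymbol\Sigma^{-1})_{ii}$.*

*Proof.* The quadratic term is smallest exactly at $\boldsymbol\nu=\boldsymbol\mu$. For $a>0$, the function $at-\log t$ on $t>0$ is smallest exactly at $t=1/a$. ∎

From now on $q$ is this minimizer. Following Margossian and Saul (2023), we define the *correlation matrix* $\mathbf C$ by $C_{ij}=\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}$ and the diagonal *shrinkage matrix* $\mathbf S$ by $S_{ii}=\Sigma_{ii}/\Psi_{ii}$. Their determinants are

$$
|\mathbf S|=\frac{\prod_i\Sigma_{ii}}{|\boldsymbol\Psi|},\qquad |\mathbf C|=\frac{|\boldsymbol\Sigma|}{\prod_i\Sigma_{ii}}. \tag{5}
$$

Our one tool is the Cholesky factorization, which we construct for completeness. Apply the Gram–Schmidt process to the standard basis $\mathbf e_1,\dots,\mathbf e_n$, using the inner product $\mathbf x^\top\boldsymbol\Sigma\mathbf y$. The resulting vectors are the rows of a lower triangular matrix $\mathbf M$ with $\mathbf M\boldsymbol\Sigma\mathbf M^\top=\mathbf I$. Its inverse $\mathbf L$ is also lower triangular, and

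$$
\boldsymbol\Sigma=\mathbf L\mathbf L^\top,\qquad \boldsymbol\Sigma^{-1}=\mathbf M^\top\mathbf M,\qquad M_{ii}=1/L_{ii}. \tag{6}
$$

## 3 Shrinkage-Delinkage Trade-off

In this section we prove the main result, first for the variances and then for the entropy. We then apply it to a target on which these two measures of uncertainty behave very differently.

### 3.1 Fundamental inequalities

**Theorem 3.1 (Variance shrinkage).** *For every $i$,*

$$
\Psi_{ii}\le L_{ii}^2\le\Sigma_{ii}.
$$

*If $\boldsymbol\Sigma$ is not diagonal, then each of the two inequalities is strict for at least one index. In particular, $\Psi_{ii}<\Sigma_{ii}$ for some $i$.*

*Proof.* Read off the diagonal entries in (6):

$$
\Sigma_{ii}=\sum_j L_{ij}^2\ \ge\ L_{ii}^2,\qquad\quad \frac1{\Psi_{ii}}=\sum_j M_{ji}^2\ \ge\ M_{ii}^2=\frac1{L_{ii}^2}. \tag{7}
$$

If $\boldsymbol\Sigma$ is not diagonal, then neither $\mathbf L$ nor $\mathbf M$ is diagonal, so each bound drops a nonzero square for some $i$. ∎

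The statements about entropy need no further estimate.

**Theorem 3.2 (Trade-off and entropy gap).** *The entropy gap satisfies*

$$
\mathcal H(p)-\mathcal H(q)=\underbrace{\tfrac12\log|\mathbf S|}_{\text{shrinkage}}-\underbrace{\tfrac12\log|\mathbf C|^{-1}}_{\text{delinkage}}. \tag{8}
$$

*The gap, the shrinkage, and the delinkage are all nonnegative. If $\boldsymbol\Sigma$ is not diagonal, then all three are positive.*

*Proof.* Since $|\boldsymbol\Sigma|=\prod_iL_{ii}^2$, multiplying the inequalities of Theorem 3.1 over $i$ gives

$$
|\boldsymbol\Psi|\ \le\ |\boldsymbol\Sigma|\ \le\ \prod_i\Sigma_{ii}, \tag{9}
$$

and both steps are strict if $\boldsymbol\Sigma$ is not diagonal. Apply $\frac12\log$ to (9). By (3) and (5), the first step is then the entropy gap, the second is the delinkage, and their sum is the shrinkage. ∎

This completes the proof of Theorems 3.1, 3.2 and 3.4 of Margossian and Saul (2023), in every dimension and for every positive definite $\boldsymbol\Sigma$. Their proof also passes through the following identity. We have not needed it, but we record it because it is of independent interest.

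**Proposition 3.3.** $\mathrm{KL}(q\|p)=\mathcal H(p)-\mathcal H(q)$.

*Proof.* At the minimizer, the right side of (4) reduces to $\log|\boldsymbol\Sigma|-\log|\boldsymbol\Psi|$. Compare with (3). ∎

**Remark 3.4.** The proof shows that the trade-off holds one coordinate at a time. Indeed,

$$
\tfrac12\log S_{ii}=\tfrac12\log\frac{\Sigma_{ii}}{L_{ii}^2}+\tfrac12\log\frac{L_{ii}^2}{\Psi_{ii}},
$$

and both terms on the right are nonnegative. Summed over $i$, they give the delinkage and the entropy gap, respectively. The individual terms depend on the order of the coordinates, but the sums do not.

### 3.2 An example of the trade-off

The chain (2) also recovers the high-dimensional example of Margossian and Saul (2023), who evaluated $\mathbf C^{-1}$ and $|\mathbf C|$ exactly. The bounds below require neither calculation.

**Theorem 3.5.** *Let $n\ge2$, and suppose that $C_{ij}=\varepsilon\in[0,1)$ for all $i\ne j$. Then*

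$$
1-\varepsilon\le\frac{\Psi_{ii}}{\Sigma_{ii}}\le(1-\varepsilon)\frac{n}{n-1},\qquad 0\le\mathcal H(p)-\mathcal H(q)\le\tfrac12\log\frac{n}{1-\varepsilon}.
$$

*Hence, for fixed $\varepsilon$ and $n\to\infty$, each ratio $\Psi_{ii}/\Sigma_{ii}$ tends to $1-\varepsilon$, while $\frac1n[\mathcal H(p)-\mathcal H(q)]$ tends to zero.*

Appendix A contains the proof. The reason for the result is that $L_{ii}^2$ lies close to the left end of the chain (2) for all but the first few indices. Almost all of the shrinkage is therefore offset by delinkage.

## 4 Discussion

We have reduced the trade-off and both inequalities in (1) to the single display (7). The table compares this argument with the two earlier proofs of the full result.

| Claim | Margossian and Saul (2023) | Margossian et al. (2025) | This paper |
|---|---|---|---|
| Variance shrinkage | Rayleigh bound for $\mathbf C+\mathbf C^{-1}$, then $\lambda+\lambda^{-1}\ge2$ | Gaussian conditional density, then law of total variance | Two ends of (2) |
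| Delinkage $\ge0$ | Eigenvalues of $\mathbf C$, then Jensen | Hadamard's inequality (cited) for $\mathbf C$ | Product of right halves of (2) |
| Entropy gap $\ge0$ | Gap equals KL, then $\mathrm{KL}\ge0$ | Hadamard's inequality (cited) for rescaled $\boldsymbol\Sigma^{-1}$ | Product of left halves of (2) |
| Strictness | Equality cases for Rayleigh and KL | Nonconstant conditional mean; equality case for Hadamard | A dropped square is nonzero |

The shortest alternative that we know is assembled from textbook facts. It applies Hadamard's inequality to $\boldsymbol\Sigma$ and to $\boldsymbol\Sigma^{-1}$, and it obtains $\Sigma_{ii}(\boldsymbol\Sigma^{-1})_{ii}\ge1$ from Cauchy–Schwarz. However, the nonnegativity of the delinkage *is* Hadamard's inequality, so a self-contained version must include a proof of that inequality. With the Cholesky proof inserted, this route has a factorization for each of the two matrices, a sum-of-squares bound for each, and then a separate argument for the variances with its own equality case.

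Our proof keeps one factorization and the two bounds, and it drops the rest. The saving comes from factoring $\boldsymbol\Sigma^{-1}$ as $\mathbf M^\top\mathbf M$, with the upper triangular factor first. The two bounds then meet at the same number $L_{ii}^2$, and the variance inequality follows by transitivity.

One can also reach (2) probabilistically. Its three terms are the variances of $z_i$ under $p$ given all the other coordinates, given the preceding ones, and given none. That route must identify the Gaussian conditional variances, relate them to $|\boldsymbol\Sigma|$, and show that conditioning reduces them. Equations (6) and (7) replace these steps by matrix multiplication.

We have not revisited the condition-number bounds of Margossian and Saul (2023), which are separate from the main result. Nor does our argument address their questions about non-Gaussian targets, for which (3) and Proposition 2.1 need not hold.

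## Appendix A: Targets with constant correlation

*Proof of Theorem 3.5.* Rescaling the coordinates changes neither the ratios $\Psi_{ii}/\Sigma_{ii}$ nor the entropy gap. We may therefore take $\boldsymbol\Sigma=\mathbf C$, so that

$$
\mathbf x^\top\boldsymbol\Sigma\mathbf x=(1-\varepsilon)\|\mathbf x\|^2+\varepsilon\Big(\sum_jx_j\Big)^2. \tag{10}
$$

For the lower bound on the variance, put $\mathbf x=\boldsymbol\Sigma^{-1}\mathbf e_i$. Then $x_i=\mathbf x^\top\boldsymbol\Sigma\mathbf x\ge(1-\varepsilon)x_i^2$. Since $x_i=1/\Psi_{ii}>0$, this gives $\Psi_{ii}\ge1-\varepsilon$.

For the upper bounds, let $i\ge2$ and put $\mathbf x=\mathbf e_i-\frac1{i-1}\sum_{j<i}\mathbf e_j$. Because $\mathbf L$ is lower triangular, $(\mathbf L^\top\mathbf x)_i=L_{ii}$. The entries of $\mathbf x$ sum to zero, so (10) gives

$$
L_{ii}^2\le\|\mathbf L^\top\mathbf x\|^2=\mathbf x^\top\boldsymbol\Sigma\mathbf x=(1-\varepsilon)\frac{i}{i-1}. \tag{11}
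$$

By symmetry and Theorem 3.1, every $\Psi_{ii}$ equals $\Psi_{nn}\le L_{nn}^2\le(1-\varepsilon)\frac n{n-1}$.

Finally, $L_{11}^2=1$, and the product of the bounds (11) telescopes to give $|\boldsymbol\Sigma|\le n(1-\varepsilon)^{n-1}$. Since $|\boldsymbol\Psi|\ge(1-\varepsilon)^n$, equation (3) bounds the entropy gap by $\frac12\log\frac n{1-\varepsilon}$. The gap is nonnegative by Theorem 3.2. ∎
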